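\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}

\title{Weighted Flow Diffusion with Overlapping Node Attributes:\\ Sharp Thresholds for Local Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted flow diffusion looks for a cluster around a seed node by spreading mass along edges whose weights reflect the similarity of node attributes. The recovery guarantee of Yang and Fountoulakis needs attributes that separate the cluster from the rest of the graph: with $n$ nodes, the signal-to-noise ratio $\theta$ must satisfy $\theta^2=\omega(\log n)$. We remove this assumption and determine the signal that is needed in the same random model. It is governed by the ratio $\rho$ of the external to the internal degree of the cluster. For low-dimensional attributes, the original algorithm with a narrower kernel recovers all but a vanishing fraction of the cluster once $\theta^2$ exceeds roughly $2\log\rho$, and we show that the constant $2$ is optimal. For full recovery of a cluster of size $k$ with at most $\beta k$ false positives, the threshold is $\theta=\sqrt{2\log k}+\sqrt{2\log(\rho/\beta)}$, and a second choice of weights attains it. We also find the optimal order of $\theta$ in every dimension. The lower bounds hold for all estimators, in the worst case over the model. The upper bounds need only a logarithmic internal degree.
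\end{abstract}

\section{Introduction}

A local graph clustering algorithm starts from one node of an unknown cluster and tries to find the other nodes while reading a small part of the graph~\cite{ST13,ACL06}. Methods based on diffusion do well if most edges at the cluster are internal. If a typical cluster node has $\rho$ times as many external as internal neighbors and $\rho$ is large, then most of the mass escapes in the first step. Node attributes offer a remedy, because edges between dissimilar nodes can be given small weights.

Yang and Fountoulakis~\cite{YF23} proved that this remedy works for flow diffusion with Gaussian kernel weights. Let $n$ be the size of the graph, $k$ the size of the cluster, and $\theta$ the separation of the attribute means in units of the noise. Their main theorem assumes that $\theta^2=\omega(\log n)$, that the noise has effective dimension $O(\log n)$, and that the internal degree is $\Omega(\sqrt{k\log k})$. It shows that the output contains the cluster and has size of order at most
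\begin{equation}\label{eq:old}
 k\big(1+\rho\, e^{-o(\theta^2/\log n)}\big)^2 .
\end{equation}
For growing $\rho$, this is $O(k)$ only if $\theta^2=\omega(\log n\log\rho)$. Under their assumption, the attributes of any two cluster nodes are closer to each other than to those of any outside node. The theorem therefore does not cover attribute distributions that overlap, and it asks for more signal whenever the rest of the graph grows.

\subsection{Our contributions}

We work in the model of \cite{YF23}, with internal degree as low as $C\log k$. In this overview we leave out a term that is constant in the density range of \cite{YF23} and at most $\log\log k$ otherwise.

Our first result concerns the algorithm of \cite{YF23} itself, where we change only the bandwidth and the source mass. If the effective dimension is $o(\log\rho)$, then $\theta^2\ge(2+\epsilon)\log\rho$ suffices to recover the cluster from a random seed with $o(k)$ errors. If the noise has effective dimension $r$ and the same total variance at all nodes, it suffices that $\theta^2$ is a large multiple of $\log\rho+\sqrt{r\log\rho}$. With $k\rho$ in place of $\rho$, every seed recovers the whole cluster. In particular, under the assumptions of \cite{YF23} there need not be any false positives.

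Our second result gives the threshold for the goal considered in \cite{YF23}, which is to find every cluster node with at most $\beta k$ false positives. In fixed dimension, a diffusion restricted to the nodes whose attributes lie in a ball succeeds when
\[
 \theta\ \ge\ \sqrt{2\log k}+\sqrt{2\log(\rho/\beta)}+O(1).
\]
For Gaussian noise, learning the center of the ball with a first diffusion gives a sharp threshold in every dimension up to $k$, provided that $\rho$ is at most a small power of $k$. We prove matching lower bounds for both results. They apply even to estimators that read the entire graph and know the mean of the cluster.

Finally, the term $\sqrt{2\log k}$ can be dropped when the cluster is denser than its boundary. In that case a local refinement recovers the cluster exactly under the signal condition of our first result.

\subsection{Previous work}

Flow diffusion was introduced in \cite{FWY20}. The local random model is due to \cite{HFM21}, who analyzed $\ell_1$-regularized PageRank without attributes. The contextual version of the model and the Gaussian weights come from \cite{YF23}, which is the work closest to ours.

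Later work has used other forms of side information. In \cite{BFY24} the edges are weighted by noisy binary labels, and the F1 score is bounded from below when the internal degree is $\omega(\sqrt{k\log k})$. With accurate enough labels that bound gives almost exact recovery. However, the labels are part of the input, mislabeled cluster nodes are lost, and the Gaussian kernel is not covered. In \cite{Z26} the weights depend on the similarity to a query vector, and recovery is proved for $\theta^2=\omega(d\log n)$ in dimension $d$. The $\ell_1$ diffusion of \cite{SGP26} recovers a cluster if a learned metric separates it from all other nodes. Our ball weights are in the spirit of \cite{BFY24,Z26}.

Thresholds for non-local recovery with side information are studied in \cite{DSMM18,SN18}, among others. The expressions $\sqrt{2\log(n/k)}$ and $\sqrt{2\log k}+\sqrt{2\log n}$ are the known thresholds for variable selection in the Gaussian sequence model~\cite{BNST18}; see \cite{BMNT23} for vector observations. Our lower bounds adapt this phenomenon to the present model. The new point is that a local diffusion attains such thresholds from one seed, with unknown means and an arbitrary outside graph, and with the degree ratio $\rho$ in the role of $n/k$.

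Several tools are borrowed. Averaging the escaping mass over seeds goes back to \cite{ST13,ACL06}, and the benefit of internal connectivity was studied in \cite{ZLM13}. Our comparison lemma is related to the least action principle for the divisible sandpile~\cite{LP09}. Bounding potentials through the expansion of level sets is standard; see \cite{BK05}. We use the robust mean estimator of \cite{SCV18}. The refinement combines the spectral filter of \cite{AJKSZ22} with neighbor counting, and a related robust boosting step appears in \cite{LM22}.

\section{Flow diffusion with attribute-based weights}

This section recalls flow diffusion and describes the two weightings and the refinement that we analyze.

\subsection{Notations and basic properties}

Let $G=(V,E)$ be an undirected graph on $n$ nodes with adjacency matrix $A$. Edges carry weights $w_{ij}\ge0$, and $w_{ij}=0$ for non-edges. Connectivity of a weighted graph refers to its edges of positive weight. The weighted Laplacian is $L$. For $S\subseteq V$, we write $L_S$ for the Laplacian of the induced weighted subgraph, $\one_S$ for the indicator vector, and $w(\partial S)=\sum_{i\in S,j\notin S}w_{ij}$. Norms are Euclidean or operator norms. The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants with subscripts are absolute and fixed.

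Flow diffusion from a seed $s$, with source mass $\Delta$ and unit sink capacities, is the problem
\begin{equation}\label{eq:dual}
 \min_{x\ge0}\ \tfrac12x^TLx+x^T(\one-\Delta\one_s).
\end{equation}
If the component of $s$ has more than $\Delta$ nodes, then the objective is coercive on the nonnegative orthant. We let $x^*$ be a minimizer and define the output as $\hat K_s=\supp(x^*)$. Otherwise the mass fills the component, and we let $\hat K_s$ be that component. The optimality conditions of \eqref{eq:dual} are
\begin{equation}\label{eq:kkt}
 \Delta\one_s-Lx^*\le\one,\qquad\text{with equality on }\supp(x^*).
\end{equation}
The vector on the left sums to $\Delta$ and is nonnegative off the support. Hence $|\hat K_s|\le\Delta$ in both cases.

The push method of \cite{FWY20,YF23} converges to $x^*$ while reading only the nodes of $\supp(x^*)$ and their neighbors. As in \cite{YF23}, the statistical guarantees concern the exact minimizer. We make no new claim about running time.

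\subsection{Local clustering algorithms}

Each node $i$ has an attribute vector $X_i\in\mathbb R^d$. Algorithm~\ref{alg:main} with Gaussian weights is the algorithm of \cite{YF23}. Weights are evaluated only when the diffusion needs them.

\begin{algorithm}[ht]
\caption{Weighted flow diffusion}\label{alg:main}
\textbf{Input:} graph, attributes, seed $s$, cluster size $k$, slack $\beta$, and either $\gamma>0$ or a center $z$ and a radius $R$.
\begin{enumerate}[nosep]
\item Give each edge $(i,j)$ the \emph{Gaussian weight} $\exp(-\gamma\|X_i-X_j\|^2)$, or the \emph{ball weight}, which is $1$ if both $\|X_i-z\|\le R$ and $\|X_j-z\|\le R$, and $0$ otherwise.
\item Run flow diffusion from $s$ with $\Delta=(1+\beta)k$ and return $\hat K_s$.
\end{enumerate}
\end{algorithm}

For a target cluster $K$ of size $k$, the bound $|\hat K_s|\le\Delta$ gives
\begin{equation}\label{eq:fp}
 |\hat K_s\setminus K|\le\beta k+|K\setminus\hat K_s|.
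\end{equation}
It is therefore enough to bound the number of missed nodes. Our bounds on this number use only that the capacities in $K$ are at most one. By rescaling, they also hold for general capacities $T_i$, such as degrees, with $\Delta=(1+\beta)k\max_{i\in K}T_i$. The output then has total capacity at most $\Delta$.

Algorithm~\ref{alg:refine} is an optional refinement. It uses the internal edge density $p$ of the cluster.

\begin{algorithm}[ht]
\caption{Refinement}\label{alg:refine}
\textbf{Input:} graph, a set $W$, and the parameters $k,p$. Put $a=pk$.
\begin{enumerate}[nosep]
\item While the $W\times W$ submatrix of $A-p\one\one^T$ has norm above $a/20$, take a unit eigenvector $v$ for an eigenvalue of largest modulus and delete one node from $W$, choosing $i$ with probability $v_i^2$.
\item While some node of $W$ has fewer than $0.7a$ neighbors in $W$, delete it.
\item While some node outside $W$ has at least $0.7a$ neighbors in $W$, add it. Return $W$.
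\end{enumerate}
\end{algorithm}

\section{Sharp statistical guarantees under the contextual random model}

\begin{definition}[Contextual local random model~\cite{YF23}]\label{def:model}
Let $K\subset V$ have size $k\ge2$. Pairs inside $K$ are joined with probability $p$, and pairs with exactly one node in $K$ with probability $q$. The attributes are $X_i=\mu_i+Z_i$, where the $\mu_i$ are fixed and $\mu_i=\mu$ for all $i\in K$. The noise coordinates are centered and satisfy $\E e^{tZ_{i\ell}}\le e^{t^2\sigma_\ell^2/2}$ for all real $t$. These edges and noise coordinates are mutually independent. The edges inside $V\setminus K$ are arbitrary and may depend on all of them.
\end{definition}

We define $\sigma_\ell$ through the moment generating function in order to track constants. The tail condition used in \cite{YF23} implies ours after multiplying every $\sigma_\ell$ by an absolute constant, which does not affect the assumptions of that paper. With $\hat\mu=\min_{j\notin K}\|\mu_j-\mu\|$ and $\hat\sigma=\max_\ell\sigma_\ell$, put
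\[
 \theta=\frac{\hat\mu}{\hat\sigma},\qquad r=\sum_{\ell=1}^d\frac{\sigma_\ell^2}{\hat\sigma^2},\qquad a=pk,\qquad \rho=\max\Big\{1,\frac{q(n-k)}{pk}\Big\},\qquad D=\frac{\log k}{\log a}.
\]
The number $D$ is roughly the diameter of the cluster. It is at most $2$ in the density range of \cite[Theorem~3.5]{YF23}, and at most $\log k$ under the following assumption.

\begin{assumption}\label{ass:degree}
$a\ge C_0\log k$, where $C_0$ is a sufficiently large absolute constant.
\end{assumption}

Throughout, $\beta\in(0,1/2]$ is the slack of Algorithm~\ref{alg:main} and $\delta\in(0,1/4]$ is an error level. We write
\[
 \Gamma=r+\log(D/\delta),\qquad \Lambda=\log(\rho D/\delta),\qquad \FN=\frac1{k^2}\sum_{s\in K}|K\setminus\hat K_s|.
\]
A \emph{random seed} is uniform in $K$ and independent of the data. Thus $\FN$ is the average fraction of $K$ that a random seed misses.

The analysis in \cite{YF23} shows that all internal weights are near one and all boundary weights are small. This is false when the attributes overlap. The next lemma asks only that most internal pairs have weight above some level, and that a large subset of $K$ has a light boundary on average.

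\begin{lemma}\label{lem:kernel}
Suppose that Assumption~\ref{ass:degree} holds and that each edge $(i,j)$ has weight $\kappa(X_i,X_j)$ for a fixed symmetric function $\kappa\ge0$. Let $S\subseteq K$ be determined by the attributes. Let $w_0,\varepsilon>0$ be numbers such that
\[
 \PP\big(i,j\in S\text{ and }\kappa(X_i,X_j)\ge w_0\big)\ge1-\varepsilon\quad\text{for all distinct }i,j\in K,\qquad
 \E\, w(\partial S)\le\frac{\varepsilon w_0ak}{D}.
\]
Then flow diffusion with $\Delta=(1+\beta)k$ satisfies $\E\,\FN\le C(\varepsilon/\beta+k^{-3})$.
\end{lemma}

\begin{theorem}[Recovery with Gaussian weights]\label{thm:gauss}
Under Assumption~\ref{ass:degree}, run Algorithm~\ref{alg:main} with Gaussian weights and put $b=\gamma\hat\sigma^2$. Suppose that one of the following holds:
\begin{enumerate}
\item $b\ge1$ and $\theta\ge\sqrt{(2+1/b)\log\rho}+15\sqrt{b\Gamma}$;
\item $\E\|Z_i\|^2$ is the same for all $i\in V$, $b=\min\{c_0,\sqrt{\Lambda/r}\}$, and $\theta^2\ge C(\Lambda+\sqrt{r\Lambda})$.
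\end{enumerate}
Then
\[
 \E\,\FN\le C(\delta/\beta+k^{-3}).
\]
If the condition holds with $\delta=\beta k^{-3}$, then with probability at least $1-C/k$, every seed $s\in K$ gives
\[
 K\subseteq\hat K_s\qquad\text{and}\qquad|\hat K_s\setminus K|\le\beta k.
\]
\end{theorem}

To compare with \cite[Theorem~3.5]{YF23}, take $b=1$, $\beta=1/(2k)$ and $\delta=\beta k^{-3}$. The first condition then follows from $\theta^2\ge C(r+\log(k\rho))$. Since $k,\rho\le n$, the assumptions of that theorem imply ours for large $k$ and $n$. The bound \eqref{eq:old} is then replaced by $\hat K_s=K$ for every seed.

Theorem~\ref{thm:gauss} also applies far below that regime. Let $k\to\infty$, $r+\log D=o(\log\rho)$ and $\theta^2\ge(2+\epsilon)\log\rho$ for a fixed $\epsilon\in(0,1)$. Take $b=2/\epsilon$, let $\delta\to0$ slowly and set $\beta=\sqrt\delta$. By \eqref{eq:fp}, a random seed makes $o(k)$ errors in expectation.

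The conductance of $K$ does not explain the constant $2$. Suppose that the noise is standard Gaussian and all outside means are at distance $\theta$. The expected weight of a boundary edge is then $\exp(-\theta^2/(4+1/b))$ times that of an internal edge. So for $\theta^2<4\log\rho$, most of the expected weight at a cluster node leads out of $K$, whatever the bandwidth. For large $b$ this weight sits on the rare cluster nodes whose attributes lie about halfway to an outside mean. The proof applies Lemma~\ref{lem:kernel} to a set $S$ that leaves these nodes out.

For full recovery, the constants in Theorem~\ref{thm:gauss} are not the best possible, and we turn to ball weights. For a standard Gaussian vector $Z\in\mathbb R^d$, define $\Rin$ and $\Rout$ by
\[
 \PP(\|Z\|>\Rin)=1/k,\qquad \PP(\|\theta e_1+Z\|\le\Rout)=\beta/\rho,
\]
where $e_1$ is the first coordinate vector.

\begin{theorem}[Full recovery with ball weights]\label{thm:ball}
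Under Assumption~\ref{ass:degree}, run Algorithm~\ref{alg:main} with ball weights from a random seed $s$. Suppose that one of the following holds:
\begin{enumerate}
\item $z=X_s$, $R=\hat\sigma(\sqrt{2\log k}+4\sqrt\Gamma)$, and
\[
 \theta\ge\sqrt{2\log k}+\sqrt{2\log(\rho/\beta)}+8\sqrt\Gamma;
\]
\item the noise is $N(0,\hat\sigma^2\mathrm{Id})$, $d\le k$, $\theta^2\ge C(\Lambda+\sqrt{d\Lambda})$, and
\[
 \Rout\ge\Rin+4\xi,\qquad\text{where }\xi=C_*\sqrt{\log(D/\delta)}.
\]
Here $R=\hat\sigma(\Rin+2\xi)$. To obtain $z$, first run Algorithm~\ref{alg:main} from $s$ with slack $1/20$ and the weights of Theorem~\ref{thm:gauss}(2). Then apply the estimator of Lemma~\ref{lem:robust} to the attributes of its output.
\end{enumerate}
Then, with probability at least $1-C\delta-C/k$, we have $K\subseteq\hat K_s$ and $|\hat K_s\setminus K|\le\beta k$.
\end{theorem}

We next show that these conditions cannot be weakened. An estimator may use the seed, the whole graph, all attributes, the mean $\mu$ and all numerical parameters.

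\begin{theorem}[Lower bounds]\label{thm:lower}
Consider a sequence of parameters with $k\to\infty$, $\rho\ge1$, $n=(1+\rho)k$, $q=p$, $1/(2k)\le\beta\le1/2$, and standard Gaussian noise in $\mathbb R^d$. In each case below, there is a distribution over instances of Definition~\ref{def:model} with $\hat\mu=\theta$ for which the conclusion holds with a random seed.
\begin{enumerate}
\item Suppose that (a) $\sqrt{2\log\rho}-\theta\to\infty$, or (b) $\rho\to\infty$ and $\theta^2\le\sqrt{d\log\rho}$. Then every estimator with $|\hat K|\le2k$ has $\E|\hat K\cap K|=o(k)$.
\item Suppose that $\rho/\beta\to\infty$, and that (a) $\theta\le\sqrt{2\log k}+\sqrt{2\log(\rho/\beta)}-3$, or (b) $\Rout\le\Rin-2$, or (c) $\theta^2\le\sqrt{d\log k}$. Then every estimator has $\PP(K\subseteq\hat K,\ |\hat K\setminus K|\le\beta k)\to0$.
\end{enumerate}
\end{theorem}

Case 1(a) shows that the constant $2$ in Theorem~\ref{thm:gauss}(1) is optimal. Case 2(a) matches Theorem~\ref{thm:ball}(1) up to an additive constant in $\theta$ when $r$, $D$ and $1/\delta$ are bounded. Together with 1(b) and 2(c), these cases show that Theorem~\ref{thm:gauss}(2) has the optimal order in every dimension. This holds for full recovery, and also for approximate recovery when $\log D=O(\log\rho)$. Case 2(b) matches the condition on the radii in Theorem~\ref{thm:ball}(2). The other signal condition there costs nothing when $\rho D/\delta\le k^c$. Indeed, it then follows from $\theta^2\ge\max\{\log k,\sqrt{d\log k}\}$, which is necessary by 2(a) and 2(c).

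Optimality here means the worst case over instances with the given $k,p,\rho,d$. The hard instances have $q=p$, which both \cite{YF23} and the theorems above allow. If $q$ is smaller than $p$, the edges can identify the cluster nodes with atypical attributes, and full recovery no longer requires $\theta^2\gtrsim\log k$.

\begin{theorem}[Exact recovery of a cluster that is denser than its boundary]\label{thm:exact}
Suppose that $q\le p/2$, that $a\ge C_0\log(k\rho)$, and that one of the two conditions of Theorem~\ref{thm:gauss} holds. Run Algorithm~\ref{alg:main} with Gaussian weights and $\beta=\sqrt\delta$ from a random seed, and apply Algorithm~\ref{alg:refine} to $\hat K_s$. With probability at least $1-C\sqrt\delta-C/k$, the result is exactly $K$ and the refinement reads only the adjacency lists of $\hat K_s\cup K$.
\end{theorem}

Thus, in low dimension, $\theta^2\ge(2+\epsilon)\log\rho$ gives exact recovery even if the external degree is exponential in the internal degree. We do not claim that this condition is necessary when $q\le p/2$.

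Yang and Fountoulakis also treat clusters that are only known to be connected. In \cite[Theorem~3.4(1)]{YF23}, $\theta^2$ must dominate a product of two logarithms. Our comparison lemma removes the factor $\log n$.

\begin{proposition}[Connected clusters]\label{prop:connected}
Condition on any connected graph on $K$, and use Gaussian weights with $\gamma\hat\sigma^2=1$. Suppose that $\theta^2\ge C\big(r+\log(k(1+q(n-k))/\beta)\big)$. Then, with probability at least $1-2/k$, every seed $s\in K$ gives $K\subseteq\hat K_s$ and $|\hat K_s\setminus K|\le\beta k$.
\end{proposition}

\section{Conclusion and future work}

The attribute signal that weighted flow diffusion needs depends on the degree ratio of the cluster, and not otherwise on the size of the graph. With suitable weights, the diffusion reaches the worst-case statistical limit for both approximate and full recovery. Two questions remain open. One is the sharp constant for approximate recovery when the dimension is at least of order $\log\rho$. The other is the best trade-off between attribute signal and locality when $q$ is much smaller than $p$.

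\appendix

\section{Comparing flow diffusion with an electrical flow}\label{sec:compare}

Let $s\in I\subseteq S\subseteq K$, and suppose that the weighted graph on $S$ is connected. Define the \emph{potential} $g=g^{(s)}\in\mathbb R^S$ by
\begin{equation}\label{eq:potential}
 L_Sg=\one_s-\one_I/|I|,\qquad \min_S g=0.
\end{equation}
It describes a unit current that enters at $s$ and leaves uniformly through $I$. Since $g$ is harmonic on $S\setminus I$, its maximum and minimum are attained in $I$. Summing \eqref{eq:potential} over any $\Omega\subseteq S$ gives
\begin{equation}\label{eq:flux}
 \sum_{i\in\Omega,\ j\in S\setminus\Omega}w_{ij}(g_i-g_j)\le1-\frac{|\Omega\cap I|}{|I|}.
\end{equation}

\begin{lemma}[Comparison]\label{lem:compare}
Let $x^*$ solve \eqref{eq:dual} with $\Delta=(1+\beta)k$, and put $\ell_i=\sum_{j\notin S}w_{ij}$. For every $u\ge0$,
\[
 \beta\,|\{i\in I:x_i^*\le u\}|\le|S\setminus I|+\sum_{i\in S}\ell_i(\Delta g_i+u).
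\]
\end{lemma}

\begin{proof}
By \eqref{eq:kkt} and $x^*\ge0$, each $i\in S$ satisfies
\begin{equation}\label{eq:inside}
 (L_Sx^*)_i=(Lx^*)_i-\sum_{j\notin S}w_{ij}(x_i^*-x_j^*)\ge\Delta\one_s(i)-1-\ell_ix_i^*.
\end{equation}
Put $y=\Delta g+u\one$ and $\Omega=\{i\in S:x_i^*\le y_i\}$. Since $\Delta/|I|\ge1+\beta$, equations \eqref{eq:potential} and \eqref{eq:inside} give
\[
 (L_S(x^*-y))_i\ge(1+\beta)\one_I(i)-1-\ell_iy_i\qquad\text{for }i\in\Omega.
\]
Sum over $\Omega$. On the left, the edges inside $\Omega$ cancel. Each edge from $\Omega$ to $S\setminus\Omega$ contributes a nonpositive term, because $x^*-y$ is nonpositive on $\Omega$ and positive on $S\setminus\Omega$. Hence
\[
 0\ge\beta|\Omega\cap I|-|\Omega\setminus I|-\sum_{i\in S}\ell_iy_i.
\]
Since $y\ge u$, the set $\Omega$ contains every $i\in I$ with $x_i^*\le u$.
\end{proof}

If the component of $s$ has at most $\Delta$ nodes, then $S\subseteq\hat K_s$ by definition. In each use of Lemma~\ref{lem:compare} the desired bound is trivial in that case, so we assume that the component is larger.

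\section{Proofs}

We rescale the attributes so that $\hat\sigma=1$, and thus $b=\gamma$. Under Assumption~\ref{ass:degree}, both $a$ and $k\ge a$ exceed any prescribed constant.

\subsection{Proof of Lemma~\ref{lem:kernel}}

Call a pair of distinct nodes $i,j\in K$ \emph{good} if $i,j\in S$ and $\kappa(X_i,X_j)\ge w_0$, and \emph{bad} otherwise. Let $I$ be the set of nodes of $K$ that lie in at most $k/10$ bad pairs. Then $I\subseteq S$. Two applications of Markov's inequality give $\E|K\setminus I|\le10\varepsilon k$ and $\PP(|I|<0.9k)\le100\varepsilon$.

Condition on attributes with $|I|\ge0.9k$. Each node of $I$ forms a good pair with at least $0.79k$ nodes of $I$, and the edges in $K$ are independent of the attributes. By the Chernoff bound, except with probability $ke^{-ca}\le k^{-3}$, each node of $I$ has at least $0.7a$ edges of weight at least $w_0$ into $I$. Together with Lemma~\ref{lem:spectral}, this shows that the hypotheses of Lemma~\ref{lem:potential} hold with probability at least $1-100\varepsilon-2k^{-3}$. We work on this event.

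Let $S'$ be the component of the weighted graph on $S$ that contains $I$. Then $w(\partial S')\le w(\partial S)$. For $s\in I$, let $g^{(s)}$ be the potential for the sets $I\subseteq S'$. By \eqref{eq:potential}, the vector $\sum_{s\in I}g^{(s)}$ lies in the kernel of $L_{S'}$, so it is constant on $S'$. Averaging it over $I$ and using Lemma~\ref{lem:potential} shows that the constant is at most $C_2D/(w_0a)$.

The weights do not depend on the seed. We may therefore sum Lemma~\ref{lem:compare}, with $u=0$, over $s\in I$:
\[
 \beta\sum_{s\in I}|I\setminus\hat K_s|\le k|K\setminus I|+2k\,\frac{C_2D}{w_0a}\,w(\partial S).
\]
At most $2k|K\setminus I|$ pairs in $K\times K$ lie outside $I\times I$. Thus, on our event,
\[
 \FN\le\Big(2+\frac1\beta\Big)\frac{|K\setminus I|}{k}+\frac{2C_2D\,w(\partial S)}{\beta w_0ak}.
\]
The right side has expectation at most $C\varepsilon/\beta$. Off the event we use $\FN\le1$. \qed

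\subsection{Proof of Theorem~\ref{thm:gauss}}

We verify the hypotheses of Lemma~\ref{lem:kernel} for $\kappa(x,y)=e^{-\gamma\|x-y\|^2}$.

\paragraph{Part 1.} Put
\[
 R_0=2\sqrt\Gamma,\qquad R_1=7\sqrt{\gamma\Gamma},\qquad S=\{i\in K:\|Z_i\|\le R_1\},\qquad w_0=e^{-16\gamma\Gamma}.
\]
We have $R_0\ge\sqrt r+\sqrt{2\log(1/\delta)}$ and $R_1\ge\sqrt r+\sqrt{34\gamma\Gamma}$. So Lemma~\ref{lem:noise}(i) gives
\begin{equation}\label{eq:radii}
 \PP(\|Z_i\|>R_0)\le\delta,\qquad\PP(\|Z_i\|>R_1)\le e^{-17\gamma\Gamma}.
\end{equation}
If $i,j\in K$ and $\|Z_i\|,\|Z_j\|\le R_0$, then $i,j\in S$ and $\kappa(X_i,X_j)\ge e^{-4\gamma R_0^2}=w_0$. This has probability at least $1-2\delta$.

The boundary of $S$ has two parts. Weights are at most one, so by \eqref{eq:radii} the edges from $S$ to $K\setminus S$ have expected total weight at most $ak\,e^{-17\gamma\Gamma}$. Next let $i\in K$ and $j\notin K$, and condition on $Z_i$ with $\|Z_i\|\le R_1$. The vector $\mu_j-X_i$ has norm at least
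\[
 \theta-R_1\ge\sqrt{(2+1/\gamma)\log\rho}+8\sqrt{\gamma\Gamma}\ge\sqrt{(2+1/\gamma)(\log\rho+17\gamma\Gamma)}.
\]
By Lemma~\ref{lem:noise}(ii), the conditional expectation of $\kappa(X_i,X_j)$ is at most $e^{-17\gamma\Gamma}/\rho$. Since $qk(n-k)\le\rho ak$, the edges from $S$ to $V\setminus K$ also have expected total weight at most $ak\,e^{-17\gamma\Gamma}$. Therefore
\[
 \E\,w(\partial S)\le2w_0ak\,e^{-\gamma\Gamma}\le2\delta w_0ak/D,
\]
and Lemma~\ref{lem:kernel} applies with $\varepsilon=2\delta$.

\paragraph{Part 2.} Take $S=K$. For $i\ne j$ write $Y=Z_i-Z_j$. By hypothesis, $\zeta=\E\|Y\|^2$ does not depend on the pair. Put $w_0=\delta\exp(-\gamma\zeta-C_3\gamma^2r)$. For $i,j\in K$, Markov's inequality and Lemma~\ref{lem:noise}(iii) give
\[
 \PP(\kappa(X_i,X_j)<w_0)\le w_0\,\E e^{\gamma\|Y\|^2}\le\delta.
\]
For $i\in K$ and $j\notin K$, put $v=\mu-\mu_j$. Independence gives $\E e^{\lambda\langle v,Y\rangle}\le e^{\lambda^2\|v\|^2}$. By the Cauchy--Schwarz inequality and $\gamma\le c_0\le1/16$,
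\begin{align*}
 \E\kappa(X_i,X_j)&\le e^{-\gamma\|v\|^2}\big(\E e^{-4\gamma\langle v,Y\rangle}\big)^{1/2}\big(\E e^{-2\gamma\|Y\|^2}\big)^{1/2}\\
 &\le\exp\big(-\gamma\|v\|^2+8\gamma^2\|v\|^2-\gamma\zeta+2C_3\gamma^2r\big)
 \le\frac{w_0}{\delta}\exp\big(-\gamma\theta^2/2+3C_3\gamma^2r\big).
\end{align*}
The choice of $\gamma$ gives $\gamma^2r\le\Lambda$ and $\gamma(\Lambda+\sqrt{r\Lambda})\ge c_0\Lambda$. If the constant in the condition on $\theta$ is large enough, the last exponential is at most $e^{-2\Lambda}\le\delta^2/(\rho D)$. Hence $\E\,w(\partial K)\le\delta w_0ak/D$, and Lemma~\ref{lem:kernel} applies with $\varepsilon=\delta$.

\paragraph{Every seed.} If some seed misses some node of $K$, then $\FN\ge k^{-2}$. For $\delta=\beta k^{-3}$ this has probability at most $k^2\E\,\FN\le C/k$. The bound on false positives follows from \eqref{eq:fp}. \qed

\subsection{Proof of Theorem~\ref{thm:ball}}

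We first show that in both parts $R=R_0+R_1$ for deterministic radii that satisfy
\begin{equation}\label{eq:three}
 \PP(\|z-\mu\|>R_0)\le C\delta+\frac Ck,\qquad
 \PP(\|Z_i\|>R_1)\le\frac\delta k,\qquad
 \PP(\|X_j-\mu\|\le R_1+2R_0)\le\frac{\beta\delta}{\rho D}
\end{equation}
for all $i\in K$ and $j\notin K$. We then derive the theorem from \eqref{eq:three}.

\paragraph{The radii in part 1.} Take $R_0=2\sqrt\Gamma$ and $R_1=\sqrt{2\log k}+2\sqrt\Gamma$. The first two bounds follow from Lemma~\ref{lem:noise}(i). The third follows from Lemma~\ref{lem:noise}(ii), because $\theta-R_1-2R_0\ge\sqrt{2\log(\rho/\beta)}+2\sqrt\Gamma$.

\paragraph{The radii in part 2.} Take $R_0=\xi$ and $R_1=\Rin+\xi$, so that $R_1+2R_0\le\Rout-\xi$. For $C_*\ge\sqrt2$ we have $e^{-\xi^2/2}\le\delta/D$, and Lemma~\ref{lem:iso} gives the last two bounds.

For the first bound, let $J$ be the set of nodes of $K$ returned by the first diffusion. By Theorem~\ref{thm:gauss} and Markov's inequality, $|J|\ge0.95k$ except with probability $C\delta+Ck^{-3}$. That diffusion returns at most $1.05k$ nodes, so $J$ then makes up more than three quarters of them. The $k\times d$ standard Gaussian matrix with rows $Z_i$, $i\in K$, has norm at most $3\sqrt k$ except with probability $2e^{-ck}$~\cite[Corollary~7.3.3]{V18}. On these events,
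\[
 \frac1{|J|}\sum_{i\in J}Z_iZ_i^T\preceq10\,\mathrm{Id}.
\]
So the attributes in $J$ have empirical covariance of norm at most $10$, and their mean is within $\sqrt{10}$ of $\mu$. Lemma~\ref{lem:robust} gives $\|z-\mu\|\le C$, which is at most $\xi$ if $C_*$ is large enough.

\paragraph{Events that do not involve the center.} By Lemma~\ref{lem:spectral}, except with probability $2k^{-3}$, Lemma~\ref{lem:potential} applies to the unweighted graph on $K$ with $I=S=K$. Condition on such a graph. Its potentials satisfy
\[
 \sum_{j\in K}g_j^{(i)}\le\tau:=C_2D/a,\qquad\max_{j\in K}g_j^{(i)}\le C_2/a\qquad\text{for all }i\in K.
\]
Put $u=4\tau$ and $B=\{j\notin K:\|X_j-\mu\|\le R_1+2R_0\}$. For $i\in K$, let $\bar\ell_i$ be the number of neighbors of $i$ in $B$. Given $B$, these are independent $\mathrm{Bin}(|B|,q)$ variables. By \eqref{eq:three}, $\E[q|B|\tau]\le C_2\beta\delta$. Consequently,
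\[
 \E\sum_{i\in K}\bar\ell_i(\Delta g_i^{(s)}+u)\le6k\,\E[q|B|\tau]\le6C_2\beta\delta k.
\]
By Markov's inequality, except with probability $C\delta$,
\begin{equation}\label{eq:leak1}
 q|B|\tau\le\frac1{24}\qquad\text{and}\qquad\sum_{i\in K}\bar\ell_i(\Delta g_i^{(s)}+u)\le\frac{\beta k}4.
\end{equation}
Fix a set $B$ that satisfies the first inequality. For each $i\in K$, the sum $\sum_j\bar\ell_jg_j^{(i)}$ has mean at most $1/24$. It is a sum of independent variables in $[0,C_2/a]$, one for each pair in $K\times B$. By the Chernoff bound, it exceeds $1/4$ with probability at most $2^{-a/(4C_2)}$. Hence, except with probability $k^{-3}$,
\begin{equation}\label{eq:leak2}
 \sum_{j\in K}\bar\ell_jg_j^{(i)}\le\frac14\qquad\text{for all }i\in K.
\end{equation}

\paragraph{Covering every node.} Suppose that \eqref{eq:leak1} and \eqref{eq:leak2} hold, that $\|z-\mu\|\le R_0$, and that $\max_{i\in K}\|Z_i\|\le R_1$. These events have joint probability at least $1-C\delta-C/k$. The ball then contains the attributes of all of $K$, and every other node with attributes in the ball belongs to $B$. So all edges in $K$ have weight one, and $\ell_i=\sum_{j\notin K}w_{ij}\le\bar\ell_i$.

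Let $U=\{i\in K:x_i^*\le u\}$. Lemma~\ref{lem:compare} and \eqref{eq:leak1} give $|U|\le k/4$. Define $f_i=\max\{u-x_i^*,0\}$ on $K$. Its average $\bar f$ is at most $u/4$. For $j\in K\setminus U$ we have $f_j=0$, so $(L_Kf)_j\le0$. For $j\in U$ we have $f_j=u-x_j^*$, while $f\ge u-x^*$ on all of $K$. By \eqref{eq:inside},
\[
 (L_Kf)_j\le-(L_Kx^*)_j\le1+\bar\ell_ju.
\]
Using \eqref{eq:potential}, the symmetry of $L_K$, $g^{(i)}\ge0$ and \eqref{eq:leak2}, we obtain for every $i\in K$
\[
 f_i-\bar f=\langle L_Kg^{(i)},f\rangle=\langle g^{(i)},L_Kf\rangle\le\tau+u/4=u/2.
\]
Thus $f_i\le3u/4$, and so $x_i^*\ge u/4>0$. This proves $K\subseteq\hat K_s$, and \eqref{eq:fp} bounds the false positives. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $K$ uniformly among the $k$-subsets of $V$. Join pairs outside $K$ independently with probability $p$, so that the graph is independent of $K$ and of the attributes. Set $\mu=0$. Draw the outside means independently from a law on the sphere of radius $\theta$, to be specified in each case. Given $K$, the attributes are independent. They have the standard Gaussian density $P$ in $K$ and a common density $Q$ outside $K$.

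Suppose that $P\ge\alpha_1\nu$ and $Q\ge\alpha_0\nu$ for a probability density $\nu$. We can then generate the attributes of the non-seed nodes as follows. Declare each node \emph{ambiguous} independently, with probability $\alpha_1$ in $K$ and $\alpha_0$ outside $K$. Ambiguous nodes draw from $\nu$. The other nodes draw from the normalized remainder $P-\alpha_1\nu$ or $Q-\alpha_0\nu$. The numbers of ambiguous nodes inside and outside $K$ are $M_1\sim\mathrm{Bin}(k-1,\alpha_1)$ and $M_0\sim\mathrm{Bin}(\rho k,\alpha_0)$.

Reveal to the estimator the set of ambiguous nodes and the membership of all other nodes. Given this information and the data, the ambiguous members of $K$ form a uniformly random $M_1$-subset of the ambiguous set. This has two consequences.

First, if $|\hat K|\le2k$ and $M_1\ge1$, the conditional expectation of $|\hat K\cap K|$ is at most $k-M_1+2kM_1/(M_1+M_0)$. So part 1 follows if
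\begin{equation}\label{eq:crit1}
 \alpha_1\to1\qquad\text{and}\qquad\rho\alpha_0\to\infty.
\end{equation}
Second, put $F=\lfloor\beta k\rfloor$. A successful output in part 2 contains at most $M_1+F$ ambiguous nodes, including all $M_1$ that lie in $K$. If $M_1\ge1$ and $M_0\ge F$, its conditional probability of success is at most
\[
 \binom{M_1+F}{M_1}\Big/\binom{M_1+M_0}{M_1}=\prod_{i=1}^{M_1}\frac{F+i}{M_0+i}\le\frac{F+1}{M_0+1}.
\]
Since $F+1\le3\beta k$, part 2 follows if
\begin{equation}\label{eq:crit2}
 k\alpha_1\to\infty\qquad\text{and}\qquad\rho\alpha_0/\beta\to\infty.
\end{equation}

\paragraph{Part 1.} It suffices to show that $\rho Q/P\to\infty$ in $P$-probability. Indeed, there is then a sequence $t\to\infty$ for which $B=\{\rho Q\ge tP\}$ has $P(B)\to1$. The choices $\nu=P(\cdot\mid B)$, $\alpha_1=P(B)$ and $\alpha_0=tP(B)/\rho$ satisfy \eqref{eq:crit1}.

In case (a), put all outside means at $\theta e_1$. Then $\log(\rho Q/P)(x)\ge\log\rho-(\theta+|x_1|)^2/2$, which tends to infinity in $P$-probability.

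In case (b), the indices with $d\le\log\rho$ have $\theta^2\le\log\rho$ and are covered by (a). So assume that $d>\log\rho$. Draw the outside means uniformly from $\{\pm\theta/\sqrt d\}^d$. Then $Q/P=e^{-\theta^2/2}\prod_\ell\cosh(\theta x_\ell/\sqrt d)$. From $y^2/2-y^4/12\le\log\cosh y\le y^2/2$ we get
\begin{equation}\label{eq:cube}
 -\frac{\theta^4}{12d^2}\sum_\ell x_\ell^4\ \le\ \log\frac QP(x)-\frac{\theta^2}{2d}(\|x\|^2-d)\ \le\ 0.
\end{equation}
Under $P$ we have $\|x\|^2-d=O_{\PP}(\sqrt d)$ and $\sum_\ell x_\ell^4=(3+o_{\PP}(1))d$. Hence $\log(Q/P)\ge-(1/4+o_{\PP}(1))\log\rho$, as required.

\paragraph{Part 2.} In case (a), put all outside means at $\theta e_1$. Let $t_1=\sqrt{2\log k}$ and $t_0=\sqrt{2\log(\rho/\beta)}$, both of which tend to infinity. Since $\theta\le t_1+t_0-3$, there is a unit interval whose points are all within $t_1-1$ of $0$ and within $t_0-1$ of $\theta$. Let $\nu$ be uniform on this interval in the first coordinate and standard Gaussian in the others. We may take $\alpha_i=(2\pi)^{-1/2}e^{-(t_i-1)^2/2}$, which satisfies \eqref{eq:crit2}.

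In case (b), draw the outside means uniformly from the sphere. Then $(Q/P)(x)=e^{-\theta^2/2}\,\E\cosh(\theta\|x\|\omega_1)$ for a uniform unit vector $\omega$. This is nondecreasing in $\|x\|$. Let $B$ be the ball of radius $\Rin-1\ge\Rout+1$ about the origin, and let $\lambda$ be the value of $Q/P$ on its boundary. Put $\alpha_1=P(B^c)$ and $\alpha_0=Q(B)$. If $\lambda\alpha_1\ge\alpha_0$, take $\nu=P(\cdot\mid B^c)$, and otherwise take $\nu=Q(\cdot\mid B)$. In both cases, monotonicity of $Q/P$ gives $P\ge\alpha_1\nu$ and $Q\ge\alpha_0\nu$. By Lemma~\ref{lem:iso},
\[
 \alpha_1\ge\Phi(\Phi^{-1}(1/k)+1),\qquad\alpha_0\ge\Phi(\Phi^{-1}(\beta/\rho)+1),
\]
where $\Phi$ is the standard normal distribution function. Since $\Phi(y+1)/\Phi(y)\to\infty$ as $y\to-\infty$, we obtain \eqref{eq:crit2}.

In case (c), the indices with $d\le\log k$ are covered by (a). Otherwise $\theta^2\le d$, and we use the means from case 1(b). Under $Q$ we have $\|x\|^2-d=\theta^2+O_{\PP}(\sqrt d)$. By \eqref{eq:cube}, $\log(Q/P)\le(1/2+o_{\PP}(1))\log k$. So $B=\{Q\le k^{2/3}P\}$ has $Q(B)\to1$. The choices $\nu=Q(\cdot\mid B)$, $\alpha_0=Q(B)$ and $\alpha_1=k^{-2/3}Q(B)$ satisfy \eqref{eq:crit2}. \qed

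\subsection{Proof of Theorem~\ref{thm:exact}}

A node outside $K$ has $\mathrm{Bin}(k,q)$ neighbors in $K$, and $kq\le a/2$. A union bound over one of these edges, followed by the Chernoff bound, gives
\[
 \PP(\mathrm{Bin}(k,q)\ge0.6a)\le kq\,\PP(\mathrm{Bin}(k-1,q)\ge0.6a-1)\le kq\,e^{-ca}.
\]
The sum over all outside nodes is at most $k\rho a\,e^{-ca}\le1/k$. We may therefore assume that every outside node has fewer than $0.6a$ neighbors in $K$. We also assume the conclusions of Lemma~\ref{lem:spectral}, where $C_1\sqrt a\le a/40$.

\paragraph{Step 1.} Consider one iteration, and let $\lambda>a/20$ be the norm of the submatrix. Split its eigenvector as $v=v'+v''$, with $v'$ supported in $K$ and $v''$ outside $K$. The rows of the eigenvalue equation indexed by $K\cap W$ give
\[
 \lambda\|v'\|\le\frac a{40}\|v'\|+\lambda\|v''\|.
\]
So $\|v''\|\ge\|v'\|/2$, and the deleted node lies outside $K$ with conditional probability $\|v''\|^2\ge1/5$. At most $|\hat K_s\setminus K|$ such deletions can occur. Hence the conditional expectation of the number of iterations is at most $5|\hat K_s\setminus K|$.

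By Theorem~\ref{thm:gauss} and \eqref{eq:fp}, both $|K\setminus\hat K_s|$ and $|\hat K_s\setminus K|$ have expectation at most $C(\sqrt\delta+k^{-3})k$. Except with probability $C\sqrt\delta+C/k$, these two numbers and the number of iterations are all at most $k/100$. The set $W_1$ left by Step 1 then satisfies $|K\setminus W_1|\le k/50$ and $|W_1\setminus K|\le k/100$.

\paragraph{Step 2.} Let $W_2$ be the result of Step 2, and put $F=W_2\setminus K$. Each node of $F$ has at least $0.1a$ neighbors in $F$. The stopping rule of Step 1 gives
\[
 0.1a|F|\le\one_F^TA\one_F\le(p|F|+a/20)|F|\le0.06a|F|.
\]
Hence $W_2\subseteq K$.

Now apply the deletion rule of Step 2 to $K\cap W_1$ alone. What remains has minimum degree at least $0.7a$, so it is contained in $W_2$. Suppose that at least $m=\lceil k/50\rceil$ nodes are deleted, and let $U$ be the first $m$ of them. Each node of $U$ has at least $0.9a$ neighbors in $K$. It therefore has at least $0.2a$ neighbors in $U\cup(K\setminus W_1)$, a set of size at most $2m$. By \eqref{eq:mixing},
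\[
 0.2am\le2pm^2+\sqrt2\,am/40\le0.1am,
\]
which is impossible. Thus $|K\setminus W_2|\le k/25$.

\paragraph{Step 3.} While the current set lies in $K$, no outside node has enough neighbors in it to be added. So the set stays in $K$. Let $U$ be the part of $K$ that is missing at the end. Each node of $U$ has at least $0.2a$ neighbors in $U$, and $|U|\le k/25$. By \eqref{eq:mixing}, $0.2a|U|\le(a/25+a/40)|U|$. Hence $U$ is empty. Throughout the algorithm $W\subseteq\hat K_s\cup K$, and only adjacency lists of nodes in $W$ are needed. \qed

\subsection{Proof of Proposition~\ref{prop:connected}}

Put $R_0=\sqrt r+2\sqrt{\log k}$. By Lemma~\ref{lem:noise}(i), the event $\mathcal E=\{\max_{i\in K}\|Z_i\|\le R_0\}$ has probability at least $1-1/k$. On $\mathcal E$, all edges in $K$ have weight at least $w_0=e^{-4R_0^2}$. Take $I=S=K$ and sort the nodes by their potential $g^{(s)}$. Some edge leaves each proper initial segment, so by \eqref{eq:flux} consecutive potentials differ by at most $1/w_0$. Thus $g^{(s)}\le k/w_0$, and Lemma~\ref{lem:compare} gives
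\[
 \max_{s\in K}|K\setminus\hat K_s|\le\frac{2k^2\,w(\partial K)}{\beta w_0}.
\]
By Lemma~\ref{lem:noise}(ii), $\E[w(\partial K)\one_{\mathcal E}]\le kq(n-k)e^{-(\theta-R_0)^2/3}$. Under the condition on $\theta$, the right side of the display times $\one_{\mathcal E}$ has expectation at most $1/k$. Markov's inequality and \eqref{eq:fp} finish the proof. \qed

\section{Technical lemmas}

\begin{lemma}[The graph on the cluster]\label{lem:spectral}
Under Assumption~\ref{ass:degree}, the following hold with probability at least $1-2k^{-3}$. Every node of $K$ has at least $0.9a$ neighbors in $K$, and the $K\times K$ submatrix of $A-p\one\one^T$ has norm at most $C_1\sqrt a$. In particular,
\begin{equation}\label{eq:mixing}
 \one_U^TA\one_W\le p|U||W|+C_1\sqrt{a|U||W|}\qquad\text{for all }U,W\subseteq K.
\end{equation}
The constant $C_1$ does not depend on $C_0$.
\end{lemma}

\begin{proof}
The degree bound follows from the Chernoff bound. For the norm we use \cite[Theorem~5.2]{LR15}: if a graph on $k$ nodes has independent edges with probabilities at most $a/k$, and $a\ge\log k$, then its adjacency matrix is within $C\sqrt a$ of its expectation with probability at least $1-k^{-3}$. The missing diagonal adds at most $p\le1$ to the norm.
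\end{proof}

\begin{lemma}[Size of the potential]\label{lem:potential}
Suppose that Assumption~\ref{ass:degree} and \eqref{eq:mixing} hold. Call an edge heavy if its weight is at least $w_0$. Let $I\subseteq K$ be a nonempty set in which every node has at least $0.7a$ heavy edges into $I$. Then the heavy edges connect $I$. For every connected $S$ with $I\subseteq S\subseteq K$ and every $s\in I$, the potential \eqref{eq:potential} satisfies
\[
 \sum_{i\in I}g_i\le\frac{C_2D}{w_0a},\qquad\max_Sg\le\frac{C_2}{w_0a}.
\]
The constant $C_2$ does not depend on $C_0$.
\end{lemma}

\begin{proof}
By scaling, assume that $w_0=1$. Put $N=|I|$, $h=\lfloor N/2\rfloor$ and $t=\lfloor a^{1/4}\rfloor\ge2$. Then $\log k/\log t\le8D$. Suppose that $U\subseteq W\subseteq I$ and $|W|\le\min\{t^2|U|,h\}$. By \eqref{eq:mixing}, $\one_U^TA\one_W\le(a/2+C_1a^{3/4})|U|\le0.6a|U|$. Hence
\begin{equation}\label{eq:expand}
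 \text{at least $a|U|/10$ heavy edges join $U$ to $I\setminus W$.}
\end{equation}
Taking $W=U$ shows that the heavy edges connect $I$.

Sort $S$ by decreasing potential, and number the nodes of $I$ in this order, so that $g_1\ge\dots\ge g_N=0$. Apply \eqref{eq:flux} to the initial segment of $S$ that ends at node $m$ of $I$. All terms on the left are nonnegative, so
\begin{equation}\label{eq:cut}
 \sum_{\substack{i\le m<j\le N\\ (i,j)\text{ heavy}}}(g_i-g_j)\le1-\frac mN.
\end{equation}

\emph{The upper half.} Put $f_i=g_i-g_{h+1}$ for $i\le h$, and $f_i=0$ for all $i>h$. Fix $1\le m\le h$, and let $M=\min\{tm,h\}$ and $M'=\min\{t^2m,h\}$. For $i\le M$, let $d_i$ be the number of heavy edges from $i$ to $\{M'+1,\dots,N\}$, and put
\[
 \phi_i=f_{\max\{i,m\}}-f_{M'+1}.
\]
By \eqref{eq:expand}, $\sum_{i\le l}d_i\ge al/10$ whenever $m\le l\le M$. The sequence $\phi$ is nonnegative, nonincreasing and constant on $\{1,\dots,m\}$. It is therefore a nonnegative combination of the indicators of the sets $\{1,\dots,l\}$ with $m\le l\le M$. The potential drops by at least $\phi_i$ along each edge counted by $d_i$. So \eqref{eq:cut}, applied at $M$, gives
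\begin{equation}\label{eq:window}
 \frac a{10}\sum_{i\le M}\phi_i\le\sum_{i\le M}d_i\phi_i\le1.
\end{equation}
Note that $f_{M'+1}\le f_{t^2m}$. Keeping the first $m$ terms of \eqref{eq:window} gives $f_m-f_{t^2m}\le10/(am)$. Summing this along $m,t^2m,t^4m,\dots$ gives $f_m\le20/(am)$ for all $m\ge1$. Keeping instead the terms from $m$ to $M$ gives
\[
 \sum_{i=m}^Mf_i\le\frac{10}a+tm\,f_{t^2m}\le\frac{20}a.
\]
The windows with $m=1,t,t^2,\dots$ cover $\{1,\dots,h\}$, and there are at most $9D$ of them. Thus $f_1\le20/a$ and $\sum_if_i\le180D/a$.

\emph{The lower half.} Let $1\le l\le h$ and $l'=\min\{tl,h\}$. Apply \eqref{eq:expand} with $U$ the last $l$ nodes and $W$ the last $l'$ nodes of $I$. Then \eqref{eq:cut} at $m=N-l$ gives
\[
 \frac{al}{10}\,(g_{N-l'}-g_{N-l+1})\le\frac lN.
\]
Start at $l=1$ and replace $l$ by $l'$ until $l'=h$, using $g_{N-l'+1}\le g_{N-l'}$ between steps. There are at most $9D$ steps, and each adds at most $10/(aN)$. Hence $g_{h+1}\le g_{N-h}\le90D/(aN)$.

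Combining the two halves gives $\sum_{i\in I}g_i\le\sum_if_i+Ng_{h+1}\le270D/a$. Since $N\ge0.7a\ge D$, we also have $\max_Sg=f_1+g_{h+1}\le110/a$.
\end{proof}

\begin{lemma}[Sub-Gaussian noise]\label{lem:noise}
Let $\hat\sigma=1$, $v\in\mathbb R^d$ and $t,\gamma>0$. There are absolute constants $c_0\le1/16$ and $C_3$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\PP(\|Z_i\|>\sqrt r+\sqrt{2t})\le e^{-t}$;
\item $\PP(\|v+Z_i\|\le\|v\|-t)\le e^{-t^2/2}$ and $\E e^{-\gamma\|v+Z_i\|^2}\le\exp\big(-\|v\|^2/(2+1/\gamma)\big)$;
\item for $Y=Z_i-Z_j$ with $i\ne j$, and $|\lambda|\le2c_0$, we have $\E\exp\big(\lambda(\|Y\|^2-\E\|Y\|^2)\big)\le e^{C_3\lambda^2r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \cite[Theorem~2.1]{HKZ12}, a vector with independent centered coordinates of variance proxies $\sigma_\ell^2$ has squared norm at most $\sum_\ell\sigma_\ell^2+2(t\sum_\ell\sigma_\ell^4)^{1/2}+2t\max_\ell\sigma_\ell^2$, except with probability $e^{-t}$. This is at most $(\sqrt r+\sqrt{2t})^2$.

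(ii) The case $v=0$ is trivial. Otherwise put $y=\|v\|+\langle Z_i,v/\|v\|\rangle$. Then $|y|\le\|v+Z_i\|$ and $\E e^{-\lambda y}\le e^{-\lambda\|v\|+\lambda^2/2}$. The first claim follows from Markov's inequality with $\lambda=t$. For the second, use $-\gamma y^2\le-\lambda y+\lambda^2/(4\gamma)$ with $\lambda=\|v\|/(1+1/(2\gamma))$.

(iii) The variables $Y_\ell^2-\E Y_\ell^2$ are independent and centered, with sub-exponential norms at most $C\sigma_\ell^2$. Their moment generating functions are therefore at most $e^{C\lambda^2\sigma_\ell^4}$ for $|\lambda|\le c$~\cite[Section~2.7]{V18}. Multiply these bounds and use $\sum_\ell\sigma_\ell^4\le r$.
\end{proof}

\begin{lemma}[Gaussian radii]\label{lem:iso}
Let $Z$ be standard Gaussian in $\mathbb R^d$, and put $F_v(t)=\PP(\|v+Z\|\le t)$. Then $F_v(t)$ is nonincreasing in $\|v\|$, and $\Phi^{-1}(F_v(t))-t$ is nondecreasing in $t>0$. Consequently, for $\xi\ge0$ and $\|v\|\ge\theta$,
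\[
 \PP(\|Z\|>\Rin+\xi)\le\frac1k\,e^{-\xi^2/2},\qquad F_v(\Rout-\xi)\le\frac\beta\rho\,e^{-\xi^2/2}.
\]
\end{lemma}

\begin{proof}
For the first claim, rotate $v$ onto the first axis and condition on the other coordinates. The Gaussian measure of an interval of fixed length decreases as its center moves away from the origin. The second claim is the Gaussian isoperimetric inequality applied to balls: the $\xi$-neighborhood of a set of measure $\Phi(y)$ has measure at least $\Phi(y+\xi)$. The two bounds follow because $1/k$ and $\beta/\rho$ are at most $1/2$, and $\Phi(y-\xi)\le e^{-\xi^2/2}\Phi(y)$ for $y\le0$.
\end{proof}

\begin{lemma}[Robust mean estimation, {\cite[Section~1.3]{SCV18}}]\label{lem:robust}
There is a polynomial-time algorithm with the following property. Its input is a number $\varsigma>0$ and a finite collection of points in $\mathbb R^d$. If some subcollection containing at least three quarters of the points has empirical covariance of norm at most $\varsigma^2$, then the output is within distance $C\varsigma$ of the mean of that subcollection.
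\end{lemma}

\end{document}
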